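# Worst-Case Strength of Valid Inequalities for Additive Variable Upper Bounds with Mixed Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single node flow set with additive variable upper bounds when $q$ of the binary variables raise some bounds and lower others, as a machine setup does. We assume nonnegative costs, and bounds that are nonnegative at every 0-1 point. For $q=0$, flow cover inequalities leave an integrality gap of at most 2. We show that in general the worst-case gap lies between $2^q$ and $2^q+1$ after *all* valid inequalities with flow coefficients in $\{0,\pm1\}$ are added. An explicit new class of inequalities gives the upper bound. For any fixed number $k$ of distinct nonzero magnitudes of flow coefficients, the worst-case gap is $\Theta(\beta_k^q)$, where $\beta_k>1$ solves $\beta^k=\beta^{k-1}+1$.

## 1 Introduction

The flow cover inequalities of Padberg et al. [10] and Van Roy and Wolsey [11] were extended by Atamtürk, Nemhauser and Savelsbergh [1] to the set $P$ of points $(x,y)\in\mathbb B^n\times\mathbb R^m_+$ that satisfy

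$$\sum_{i\in M^+}y_i-\sum_{i\in M^-}y_i\le b, \tag{1}$$

$$y_i\le u_i+\sum_{j\in N}a_{ij}x_j,\qquad i\in M=M^+\cup M^-. \tag{2}$$

Here $M^+$ and $M^-$ are the inflow and outflow edges of a node, and a binary variable may occur in several of the additive variable upper bounds (2). All four classes of inequalities in [1] have flow coefficients in $\{0,\pm1\}$. They are derived for $a_{ij}\ge0$, an assumption described there as a convenience that is easy to remove. Here we determine how strong any extension to coefficients of both signs can be.

Call $x_j$ *mixed* if $a_{ij}>0>a_{i'j}$ for some edges $i$ and $i'$. These are the variables whose signs cannot be corrected by complementing, and they exist only when bounds overlap. In production planning, a setup enables one item and takes time from a shared machine. In a reconfigurable network, a switch moves capacity from one edge to another.

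We minimize $cy+d(x)$ over $P\neq\emptyset$ under two assumptions:

(B.1) The right hand sides of (2) are nonnegative for all $x\in\mathbb B^n$.

(B.2) $c\ge0$, and $d$ is an affine function that is nonnegative on $\mathbb B^n$.

For $a\ge 0$, (B.1) says that $u\ge0$. An inequality is *$k$-valued* if its nonzero flow coefficients have at most $k$ distinct absolute values. Its coefficients on the binary variables are unrestricted. Let $R_k$ be the set of points satisfying all $k$-valued valid inequalities for $P$. Thus $R_1$ already enforces the linear programming relaxation, the inequalities of [1] with any lifting of binary variables, and all valid inequalities in $x$ alone.

The *gap* of an instance with positive optimal value is the ratio of that value to the minimum over $R_k$. Let $\Gamma_k(q)$ be the supremum of the gap over instances with at most $q$ mixed variables, any number of other binary variables and any number of edges. Define

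$$F_k(q)=1+\sum_{p=0}^{q-k}F_k(p),\qquad q\ge0 .$$

Then $F_k(q)=1$ for $q<k$, and $F_k(q)=F_k(q-1)+F_k(q-k)$ otherwise. So $F_1(q)=2^q$, and $F_2$ is the Fibonacci sequence. If $\beta_k>1$ solves $\beta^k=\beta^{k-1}+1$, induction gives $\beta_k^{q-k+1}\le F_k(q)\le\beta_k^q$.

**Theorem 1.** *Assume (B.1) and (B.2), and let $k\ge1$ and $q\ge0$.*

1. *$2^q\le\Gamma_1(q)\le2^q+1$.*
2. *$F_k(q)\le\Gamma_k(q)\le2(q+1)F_k(q)$. For fixed $k$, $\Gamma_k(q)=\Theta(\beta_k^q)$.*
3. *The gap of $R_k$ is 1 if $|M^-|\le k+1$. Over instances with $|M^-|=k+2$ it is unbounded as $q$ grows.*

Earlier guarantees for cover inequalities concern variables that only add capacity. Carr et al. [5] prove a gap of 2 for knapsack cover inequalities. Carnes and Shmoys [4] obtain the same bound for flow covers with simple variable upper bounds, and Bazzi et al. [2] approximate both relaxations by extended formulations of quasi-polynomial size. Our upper bound for $q=0$ is essentially the argument of [4].

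Other strong relaxations rely on additional variables. Bienstock and McClosky [3] use disjunctions for simple fixed-charge sets, and Fielbaum et al. [7] obtain gap 2 for covering a demand with items of arbitrary nondecreasing cost. Theorem 1 concerns cuts in the original variables, the setting of [1] and of later classes such as [8]. Dash et al. [6] bound the number of distinct continuous coefficients in facets of the continuous knapsack set. We know of no earlier estimate of the gap in the presence of mixed variables.

Section 2 derives the inequalities that give the upper bounds. Section 3, which can be read first, constructs the instances that give the lower bounds.

## 2 Valid Inequalities

For the upper bounds we may simplify the model. By (B.1), setting the inflows to zero preserves feasibility. Deleting the inflow edges therefore leaves the optimal value unchanged, and every inequality valid for the smaller set is valid for $P$. So we take $M^+=\emptyset$ and put $D=-b$.

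Denote the mixed variables by $z_1,\dots,z_q$ and the others by $x_j$, $j\in N_0$. Complement the latter as needed, so that $a_{ij}\ge0$ for $j\in N_0$. If such an $x_j$ has a negative cost coefficient, replace it by 1 in the objective. Since $x_j$ can always be raised to 1, this preserves the optimal value and (B.2), and it does not increase the value of any relaxation. Writing $y(K)=\sum_{i\in K}y_i$, the problem is now

$$\min\Big\{cy+d(z)+\sum_{j\in N_0}d_jx_j:\ \ y(M)\ge D,\ \ 0\le y_i\le u_i(z)+\sum_{j\in N_0}a_{ij}x_j\Big\}$$

over binary $z$ and $x$. Here $d_j\ge0$, and $d(z)$ and $u_i(z)$ are affine and nonnegative on $\mathbb B^q$. We scale the costs so that the optimal value is 1.

A *literal* is a function $z_p$ or $1-z_p$. A *face* of $\mathbb B^q$ is obtained by fixing some variables. On a face, every affine function equals its minimum plus a nonnegative combination of literals, one for each free variable.

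For $K\subseteq M$ and $H\subseteq N_0$, let $a_j(M\setminus K)=\sum_{i\notin K}a_{ij}$ and define the residual demand

$$r_K(z,H)=D-\sum_{i\notin K}u_i(z)-\sum_{j\in H}a_j(M\setminus K).$$

Every point of $P$ satisfies

$$y(K)+\sum_{j\in N_0\setminus H}a_j(M\setminus K)\,x_j\ \ge\ r_K(z,H). \tag{3}$$

For $t\ge0$ let $K_t=\{i:c_i>t\}$, $r_t=r_{K_t}$ and $a_j^t=a_j(M\setminus K_t)$. Then $cy=\int_0^\infty y(K_t)\,dt$, and $r_t(z,H)$ is nonincreasing in $t$ and in $H$.

Suppose that $z\in\mathbb B^q$ and $r_\tau(z,H)\le0$. Set $x_j=1$ exactly for $j\in H$, and fill the edges in order of cost until the demand is met. This solution has $y(K_t)=r_t(z,H)^+$ for all $t$. Hence

$$1\ \le\ d(z)+\sum_{j\in H}d_j+\int_0^\tau r_t(z,H)^+\,dt. \tag{4}$$

### 2.1 Switched Flow Cover Inequalities

Let $B$ be a set of literals of distinct variables, and let $G$ be the face on which they vanish. Let $z^G$ be obtained from $z$ by resetting the fixed coordinates to their values on $G$. Suppose that $\rho=\max_{z\in G}r_K(z,H)>0$. The *switched flow cover inequality* is

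$$y(K)+\sum_{j\in N_0\setminus H}\min\{a_j(M\setminus K),\rho\}\,x_j+\rho\sum_{\ell\in B}\ell(z)\ \ge\ r_K(z^G,H). \tag{5}$$

**Proposition 1.** *Inequality (5) is valid for $P$.*

*Proof.* The right hand side is at most $\rho$. So (5) holds if a literal in $B$ equals 1, or if $x_j=1$ for some $j\notin H$ with $a_j(M\setminus K)\ge\rho$. At all other points of $P$ it coincides with (3). □

*Remark 1.* For $q=0$, (5) is the generalized additive flow cover inequality of [1] with $C^+=L^-=\emptyset$, $C^-=M\setminus K$ and $F=N_0\setminus H$.

**Proposition 2.** *A point of the linear programming relaxation that satisfies all inequalities (5) has cost at least $1/(2^q+1)$.*

*Proof.* Let $(\bar z,\bar x,\bar y)$ be such a point and let $V\ge0$ be its cost. Complement and renumber the mixed variables so that $\bar z_1\le\dots\le\bar z_q\le\frac12$. Put $\bar z_{q+1}=1$ and

$$\xi_l=\sum_{p<l}\bar z_p,\qquad\theta_l=\bar z_l-\xi_l,\qquad l=1,\dots,q+1 .$$

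We show that $\theta_l\le V$ for $l\le q$ and that $\theta_{q+1}\le2V$. This suffices, because $\xi_{l+1}=2\xi_l+\theta_l$ then gives

$$1=\xi_{q+1}+\theta_{q+1}\le(2^q-1)V+2V.$$

Fix $l$. Let $\theta=\theta_l$ if $l\le q$, and $\theta=\theta_l/2$ if $l=q+1$. We may assume $\theta>0$. Note that $\theta\le\frac12$. Let $G=\{z\in\mathbb B^q:z_p=0\text{ for }p<l\}$, and let $\rho_t^-(H)$ and $\rho_t^+(H)$ be the minimum and maximum of $r_t(\cdot,H)$ on $G$.

Each literal of a free variable has value at least $\bar z_l$ at $\bar z$. Hence, omitting the argument $H$ of $\rho_t^\pm$,

$$r_t(\bar z^G,H)-\xi_l\rho_t^+\ \ge\ \rho_t^-+\bar z_l(\rho_t^+-\rho_t^-)-\xi_l\rho_t^+=(1-\bar z_l)\rho_t^-+\theta_l\rho_t^+ .$$

If $l\le q$, then $1-\bar z_l\ge\theta$. If $l=q+1$, then $\rho_t^-=\rho_t^+$. In both cases, whenever $\rho_t^->0$, inequality (5) yields

$$\bar y(K_t)+\sum_{j\in N_0\setminus H}\min\{a_j^t,\rho_t^+\}\,\bar x_j\ \ge\ \theta(\rho_t^-+\rho_t^+). \tag{6}$$

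We now adapt the primal-dual procedure of [4]. Start with $H=\emptyset$ and increase $t$ from 0. Charge each $j\notin H$ at rate $\min\{a_j^t,\rho_t^+(H)\}$, and add $j$ to $H$ when its total charge reaches $d_j$. Simultaneous additions are made one at a time. Stop as soon as $\rho_t^-(H)\le0$.

The procedure does stop. Otherwise, for large $t$ we would have $K_t=\emptyset$ and $H$ constant, and by (6) some $j\notin H$ would be charged at a constant positive rate forever.

Let $\tau$ be the stopping time, $H$ the final set, and $z^*\in G$ a point with $r_\tau(z^*,H)\le0$. For $t<\tau$, let $H_t$ be the set after all additions up to time $t$, and write $\rho_t^\pm=\rho_t^\pm(H_t)>0$. We claim that

$$\sum_{j\in H\setminus H_t}\min\{a_j^t,\rho_t^+\}+r_t(z^*,H)^+\ \le\ \rho_t^-+\rho_t^+ . \tag{7}$$

If $r_t(z^*,H)>0$, the left hand side is at most $r_t(z^*,H_t)\le\rho_t^+$. Otherwise $H\ne H_t$, so the last element $j^*$ of $H$ was added after time $t$. The procedure had not stopped before that addition, so $\rho_t^-(H\setminus\{j^*\})>0$. The terms with $j\ne j^*$ therefore sum to less than $\rho_t^-$, and the term of $j^*$ is at most $\rho_t^+$. This proves (7).

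The total charge of $j$ is at most $d_j$, with equality for $j\in H$. Integrating (7) and (6) gives

$$\theta\Big(\sum_{j\in H}d_j+\int_0^\tau r_t(z^*,H)^+dt\Big)\le\theta\int_0^\tau(\rho_t^-+\rho_t^+)\,dt\le c\bar y+\sum_{j\in N_0}d_j\bar x_j .$$

Every literal that equals 1 at $z^*$ has value at least $\theta$ at $\bar z$, so $\theta\,d(z^*)\le d(\bar z)$. Adding this inequality and applying (4), we obtain $\theta\le V$. □

### 2.2 Inequalities with $k$ Flow Coefficients

Proposition 2 bounds each $\bar z_l$ by $V$ plus the sum of its predecessors. With $k$ flow coefficients, and a suitable order of literals, the last $k-1$ predecessors can be left out.

**Proposition 3.** *For all $k\ge1$ and $q\ge0$,*

$$\Gamma_k(q)\le2(q+1)F_k(q)\qquad\text{and}\qquad\Gamma_k(q)\le\beta_k^{q+1}\sum_{e=1}^\infty2e^2(e+1)\beta_k^{-e}.$$

*Proof.* Let $(\bar z,\bar x,\bar y)\in R_k$ have cost $V$.

*Step 1: a cost bound for each $z$.* Let $E=\{j\in N_0:d_j>\frac12\}$. For $j\in N_0\setminus E$, let $t_j$ be the least $t$ with $\int_0^ta_j^s\,ds=d_j$, or $\infty$ if there is none. Put

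$$H_t=\{j\in N_0\setminus E:t_j\le t\},\qquad g_t(z)=r_t(z,H_t).$$

For each $z\in\mathbb B^q$, $g_t(z)$ is a nonincreasing, right-continuous step function of $t$ with finitely many steps. Let $\tau(z)$ be the least $t$ with $g_t(z)\le0$, or $\infty$. We claim that

$$d(z)+\int_0^{\tau(z)}g_t(z)\,dt\ \ge\ \tfrac12 . \tag{8}$$

If $\tau(z)=\infty$, the integral is infinite. Otherwise let $\tau=\tau(z)$. Start from $\{j:t_j<\tau\}$ and add elements with $t_j=\tau$ one at a time, until the current set $H$ satisfies $r_\tau(z,H)\le0$. Let $H'$ be the set before the last addition, or $H'=H$ if no addition was needed.

In either case $H_t\subseteq H'$ and $r_t(z,H')>0$ for all $t<\tau$. Since an added element costs at most $\frac12$, (4) gives

$$\tfrac12\le d(z)+\sum_{j\in H'}d_j+\int_0^\tau r_t(z,H')\,dt .$$

Substituting $\sum_{j\in H'}d_j=\int_0^\tau\sum_{j\in H'\setminus H_t}a_j^t\,dt$ yields (8).

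*Step 2: ordering the literals.* Fix numbers $2\le A_1\le\dots\le A_{q+1}$ with $\sum_p1/A_p\le\frac12$. A *term* is a literal or the constant 1. We build a list of terms in batches, starting from the face $G=\mathbb B^q$.

Choose $z^*\in G$ with $\tau=\tau(z^*)$ minimum. If this value is infinite, take instead a large finite $\tau$. Then $g_t>0$ on $G$ for $t<\tau$, and $d(z^*)+\int_0^\tau g_t(z^*)\,dt\ge\frac12$ by (8).

On $G$, write each of $d$ and $g_t$, $t<\tau$, as its minimum plus a nonnegative combination of literals of the free variables. The *weight* of a term is its coefficient in $d$ plus the integral over $[0,\tau)$ of its coefficient in $g_t$.

The constant and the free literals that equal 1 at $z^*$ are at most $q+1$ terms, of total weight at least $\frac12$. So for some $p$, the $p$ heaviest of them each have weight at least $1/A_p$. These form the next batch. If the batch contains the constant, list it last and stop. Otherwise set the literals of the batch to zero and repeat on the smaller face.

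The result is a list $\ell_1,\dots,\ell_T$ with $\ell_T\equiv1$ and $T\le q+1$. Let $e(i)$ be the last index in the batch of $i$. That batch has at most $e(i)$ members. Let $Z_i$ be the set of $z\in\mathbb B^q$ at which $\ell_i$ equals 1 and all literals of earlier batches vanish. If $\bar\tau$ is the largest $\tau$ used, the weight bound implies

$$\min_{Z_i}d+\int_0^{\bar\tau}\min_{Z_i}g_t^+\,dt\ \ge\ 1/A_{e(i)} . \tag{9}$$

*Step 3: the inequalities.* Divide $[0,\bar\tau)$ into finitely many intervals on which $K_t$ and $H_t$ are constant. For the $s$-th interval, $s\ge1$, let $w_s^0$ be its length. With $t$ in that interval, put

$$\varphi_s=y(K_t)+\sum_{j\in N_0\setminus(E\cup H_t)}a_j^tx_j,\qquad\gamma_{is}=\min_{Z_i}g_t^+ .$$

Also put $\varphi_0=d(z)$, $\gamma_{i0}=\min_{Z_i}d$ and $w^0_0=1$. Every $\varphi_s$ is nonnegative on $P$. By (3), $\varphi_s\ge\gamma_{is}$ at each point of $P$ with $z\in Z_i$ and $x_j=0$ for all $j\in E$. By the definition of $t_j$, the values $\bar\varphi_s$ at $(\bar z,\bar x,\bar y)$ satisfy

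$$\sum_sw_s^0\bar\varphi_s\le V-\sum_{j\in E}d_j\bar x_j . \tag{10}$$

Fix $l\le T$, let $W=\{i\ge1:l-k<i\le l\}$, and consider the linear program

$$\min\Big\{\sum_sw_s\bar\varphi_s:\ \sum_s\gamma_{is}w_s\ge1\text{ for }i\in W,\ \ w\ge0\Big\}.$$

By (9), $A_{e(l)}w^0$ is feasible. The objective is nonnegative, so there is a basic optimal solution $w$. It has at most $k$ positive entries.

Write $i\prec l$ if $i\le l-k$ and $i$ lies in an earlier batch than $l$. We claim that

$$\sum_sw_s\varphi_s+\sum_{j\in E}x_j+\sum_{i\prec l}\ell_i(z)\ \ge\ \ell_l(z) \tag{11}$$

is valid for $P$. Only points at which $\ell_l(z)=1$ and the last two sums on the left vanish need checking. Among the batches before that of $l$, let $i$ be the least index with $\ell_i(z)=1$. If there is none, let $i=l$. Then $z\in Z_i$ and $i\in W$, so the first sum is at least $\sum_s\gamma_{is}w_s\ge1$.

The sets $K_t$ are nested, so (11) is $k$-valued and holds at $(\bar z,\bar x,\bar y)$. Using (10), the optimality of $w$, and $A_{e(l)}d_j\ge1$ for $j\in E$, we get

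$$\ell_l(\bar z)\le A_{e(l)}V+\sum_{i\prec l}\ell_i(\bar z),\qquad l=1,\dots,T. \tag{12}$$

*Step 4: solving the recurrence.* Let $n_i$ be the number of chains $i\prec\dots\prec T$, with $n_T=1$. Repeated substitution in (12) gives

$$1=\ell_T(\bar z)\le V\sum_{i=1}^TA_{e(i)}n_i .$$

By its definition, $F_k(r)$ counts the increasing sequences in $\{0,\dots,r\}$ that end in $r$ and have all steps at least $k$. Hence $\sum_in_i\le F_k(T-1)\le F_k(q)$. The choice $A_p=2(q+1)$ proves the first bound.

For the second bound choose $A_p=2p(p+1)$. If $e(i)=e<T$, deleting $i$ from a chain leaves a sequence in $\{e+1,\dots,T\}$, so $n_i\le F_k(T-e-1)$. If $e(i)=e=T$, then $n_i\le1$. In both cases $n_i\le\beta_k^{q+1-e}$. At most $e$ indices have $e(i)=e$, and the second bound follows. □

**Proposition 4.** *If $|M^-|\le k+1$, the gap of $R_k$ is 1.*

*Proof.* If $D\le0$, then $d(z)+\sum_jd_jx_j\ge1$ is valid. Otherwise let $c_*=\min_ic_i$. Every feasible flow can be decreased to one of total value $D$, so

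$$\sum_i(c_i-c_*)y_i+d(z)+\sum_jd_jx_j\ge1-c_*D$$

is valid. It is $k$-valued, and adding $c_*y(M)\ge c_*D$ shows that the cost is at least 1 on $R_k$. □

## 3 Worst-Case Instances

Take integers $L\ge0$ and $\nu\ge1$ and a number $0<\eta\le1/(2\nu)$. The instance has $L+2$ outflow edges, one ordinary binary variable $x_0$, and disjoint classes $Q_1,\dots,Q_L$ of $\nu$ mixed variables each. With

$$\Delta(z)=\sum_{l=1}^L\eta^l\sum_{j\in Q_l}z_j+\eta^{L+1},$$

the problem is

$$\begin{aligned}\min\quad&x_0+\sum_{l=1}^{L+1}\eta^{-l}y_l\\ \text{s.t.}\quad&y_0+y_1+\dots+y_{L+1}\ge1,\\&0\le y_0\le1+x_0-\Delta(z),\\&0\le y_l\le\sum_{j\in Q_l}z_j,\qquad l=1,\dots,L,\\&0\le y_{L+1}\le1 .\end{aligned} \tag{13}$$

One may read edge 0 as a free machine that falls just short of the demand. A setup in class $Q_l$ opens an alternative source $l$ but takes time from the machine, and $x_0$ buys a second machine.

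For binary $z$, let $\lambda(z)$ be the least $l$ such that $z_j=1$ for some $j\in Q_l$, and let $\lambda(0)=L+1$. Then

$$\eta^{\lambda(z)}\le\Delta(z)\le2\nu\eta^{\lambda(z)}\le1 . \tag{14}$$

In particular (B.1) holds, and (B.2) is clear.

The optimal value of (13) is 1. Indeed, $x_0=1$ allows a solution of cost 1. If $x_0=0$, at least $\eta^{\lambda(z)}$ units must use the edges $l\ge\lambda(z)$, each at unit cost at least $\eta^{-\lambda(z)}$.

Our lower bound also covers coefficients that are only roughly equal. For $\Lambda\ge1$, say that an inequality $\alpha y+\pi z+\pi_0x_0\ge\sigma$ has *type $(k,\Lambda)$* if the indices $l\ge1$ with $\alpha_l>0$ can be split into at most $k$ groups, within each of which the $\alpha_l$ differ by a factor of at most $\Lambda$. Every $k$-valued inequality has type $(k,1)$.

Define the nondecreasing sequence

$$f_l=1+\nu\sum_{p=1}^{l-k}f_p,\qquad l=1,\dots,L+1,$$

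and put $h=1/f_{L+1}$.

**Proposition 5.** *If $\eta\le h/(2\nu\Lambda)$, some point of cost $h+2\nu\Lambda(L+1)\eta$ satisfies every valid inequality of type $(k,\Lambda)$ for (13).*

*Proof.* Let

$$\bar x_0=h,\qquad\bar z_j=hf_l\ \ (j\in Q_l),\qquad\bar y_0=1+h-\Delta(\bar z),\qquad\bar y_l=2\nu\Lambda\eta^{l+1}\ \ (l\ge1).$$

This point has the stated cost. It satisfies the upper bounds in (13), because $\bar y_l\le h$ for $l\ge1$.

Fix a valid inequality of type $(k,\Lambda)$. Let $J$ consist of the least index of each group, so $|J|\le k$. We construct a random feasible point $(X_0,Z,Y)$ with

$$\mathbb E X_0=\bar x_0,\qquad\mathbb EZ=\bar z,\qquad\mathbb E[\alpha Y]\le\alpha\bar y .$$

Taking expectations then shows that $(\bar x_0,\bar z,\bar y)$ satisfies the inequality.

We choose the binary variables by a variant of systematic sampling [9]. Assign to each of them a half-open interval of the circle $[0,1)$, of length equal to its fractional value.

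- Starting from 0, lay end to end the interval of $x_0$ and then those of the classes $Q_l$ with $l\notin J$, in increasing order of $l$. Wrap around the circle when necessary.
- Give every variable in a class $Q_l$ with $l\in J$ the interval $[0,hf_l)$.

Draw a uniform point of the circle, and set a variable to 1 exactly when its interval contains that point. All lengths are at most 1, so the expectations are as required.

Let $l\in J$. At most $k-1$ of the indices $1,\dots,l-1$ belong to $J$. The intervals of $x_0$ and of the classes $p<l$ with $p\notin J$ therefore have total length

$$h\Big(1+\nu\sum_{p<l,\ p\notin J}f_p\Big)\ \ge\ h\Big(1+\nu\sum_{p=1}^{l-k}f_p\Big)=hf_l .$$

So they cover $[0,hf_l)$, which is the whole circle if $l=L+1$. It follows that

$$X_0=0\quad\Longrightarrow\quad\lambda(Z)\notin J. \tag{15}$$

Now choose the flows. Set $Y_0$, and every $Y_l$ with $\alpha_l\le0$, to its upper bound. For $l\ge1$ with $\alpha_l>0$, set $Y_l=\Delta(Z)$ if $X_0=0$ and $l=\lambda(Z)$, and set $Y_l=0$ otherwise.

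This point is feasible by (14). If $X_0=1$, then $Y_0\ge1$. If $X_0=0$, edge $\lambda(Z)$ has capacity at least 1 and carries at least the shortfall $\Delta(Z)$.

We have $\mathbb EY_0=\bar y_0$. If $\alpha_l\le0$, then $\mathbb EY_l\ge\bar y_l$, so $\mathbb E[\alpha_lY_l]\le\alpha_l\bar y_l$. Finally, consider a group $S$ with least index $l$. At most one of its edges carries flow, and by (15) the index of that edge exceeds $l$. Hence (14) gives

$$\sum_{i\in S}\alpha_iY_i\le\Lambda\alpha_l\cdot2\nu\eta^{l+1}=\alpha_l\bar y_l\le\sum_{i\in S}\alpha_i\bar y_i .$$

Summing these estimates yields $\mathbb E[\alpha Y]\le\alpha\bar y$. □

*Proof of Theorem 1.* Propositions 2–4 give the upper bounds. Letting $\eta\to0$ in Proposition 5 shows that the supremum of the gaps of the instances (13) is at least $f_{L+1}$.

For $\nu=1$ and $L=q$ we have $f_{L+1}=F_k(q)\ge\beta_k^{q-k+1}$, which completes parts 1 and 2. For $L=k$ there are $k+2$ edges and $q=k\nu$ mixed variables, and $f_{L+1}=1+q/k$. This completes part 3. □

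*Remark 2.* Disaggregating the additive bounds does not remove the gap. In the proof, edge 0 is always saturated. It may therefore be split into free edges with bounds $x_0$, $\eta^l(1-z_j)$ for $j\in Q_l$, and $1-\Delta(\mathbf 1)$. The same proof then applies with arbitrary coefficients on these edges.

For $\nu=1$, every bound is now a constant or a multiple of one variable or its complement. Replacing $1-z_j$ by a costless binary variable $z_j'$ with $z_j+z_j'\le1$ preserves the optimal value, and the previous set is a face of the new one. So the lower bound $F_k(q)$ also holds for single node flow sets with generalized upper bound constraints [12] on $q$ disjoint pairs.

Table 1 lists some values of the lower bound.

**Table 1.** The lower bound $F_k(q)$ and its growth rate.

| $k$ | $q=5$ | $q=10$ | $q=20$ | $\beta_k$ |
|---|---|---|---|---|
| 1 | 32 | 1,024 | 1,048,576 | 2 |
| 2 | 8 | 89 | 10,946 | 1.618 |
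| 3 | 4 | 28 | 1,278 | 1.466 |
| 4 | 3 | 14 | 345 | 1.380 |

These are worst-case values, approached on instances with widely separated coefficients. We have not determined where $\Gamma_1(q)$ lies in $[2^q,2^q+1]$, and we have not studied the separation of (5). Under (B.1) and (B.2), however, no family with flow coefficients in $\{0,\pm1\}$ can improve the guarantee of (5) by more than an additive 1. By Proposition 5 with $k=1$, the same holds for any family whose nonzero flow coefficients have magnitudes within a fixed ratio of one another.
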